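\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mur}{\mu_{\mathrm{rand}}}
\newcommand{\mum}{\mu_{\mathrm{mix}}}

\title{Replication Determines the Price of Locality\\ for Block Gauss-Seidel on Large Shards}
\author{Claude}
\date{Autonomous unpublished manuscript}

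\begin{document}
\maketitle

\begin{abstract}
Tu et al.~\cite{tu17} showed that block Gauss-Seidel can be arbitrarily faster with uniformly random blocks than with a fixed partition, and asked how to sample coordinates cheaply in a distributed setting. We store each of the $n$ coordinates on $r$ of $k$ machines, chosen once at random, and draw every block from a single machine. For any positive definite matrix, we prove that with high probability this retains a fraction $\frac{k}{k-1}(1-\frac1r)-\eps$ of the convergence rate of uniformly random blocks of the same size $p$. The assumption is that $n/k$ exceeds $p$ by a factor polynomial in $\log n$, $1/\eps$ and $\nu p/n$, where $\nu$ is the acceleration parameter of Tu et al. Some dependence on $\nu$ is necessary. In the worst case the fraction is optimal, up to a factor $p/(p-1)$, among all balanced layouts with $r$ copies and all local sampling rules. The proof rests on a comparison theorem for positive semi-definite functions of a random set. At the bottom of the spectrum, a replicated layout behaves like a mixture of global sampling and an unreplicated layout.
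\end{abstract}

\section{Introduction}
\label{sec:intro}

Block Gauss-Seidel solves an $n\times n$ positive definite system $Ax=b$ by repeatedly choosing $p$ coordinates and solving for them with the others held fixed. Each step reads the $p$ corresponding rows of $A$. When the rows are spread over several machines, it is much cheaper to take them all from one machine.

Tu et al.~\cite{tu17} showed that locality can be very costly in iterations. On some matrices every fixed partition into blocks is arbitrarily slower than drawing a new uniformly random block at each step, and momentum does not close the gap. They ended with the problem of sampling coordinates in a distributed implementation without heavy communication. Drawing new random blocks inside each machine does not solve it. If the machines hold disjoint sets of rows, the slowdown is still unbounded, even for two machines (Proposition~\ref{prop:converse}).

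We ask how much of the lost rate is recovered by storing each row more than once. Place each coordinate on $r$ of $k$ machines at random, without looking at $A$, and call the set held by a machine its \emph{shard}. At each step choose a shard, and then $p$ random coordinates from it. No row ever moves, and the sub-problems keep their size. The answer is governed by
\begin{equation}
\label{eq:gamma}
\gamma=\frac{k-r}{r(k-1)}\le\frac1r\:,\qquad 1-\gamma=\frac{k}{k-1}\Big(1-\frac1r\Big)\:.
\end{equation}

Our first result is that, when the shards are large, this scheme retains a fraction $1-\gamma-\eps$ of the rate of uniformly random blocks with high probability. Here large means that $n/(kp)$ exceeds a fixed polynomial in $\log n$, $1/\eps$ and $\nu p/n$, where $\nu$ is the parameter introduced in \cite{tu17} to measure the benefit of momentum. The comparison is with the rate on the given matrix, and the condition number of $A$ does not enter. In this regime one copy of the data guarantees nothing, two copies guarantee about half of the rate, and three about two thirds. We also show that the constant $1-\gamma$ is optimal for balanced layouts, up to a factor $p/(p-1)$, and that the shard size must depend on $\nu$.

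Our second result explains the constant. Consider a sampler that uses a uniformly random block with probability $1-\gamma$, and a local block from an unreplicated layout with probability $\gamma$. Under the same size assumption, with $\nu$ replaced by its worst-block analogue, the rate of the replicated scheme is controlled from above and below by the rate of this mixture.

Both results follow from a comparison theorem for positive semi-definite functions of a random set. Matrix concentration alone cannot give them, because the relevant random matrix can stay at relative distance about $\gamma$ from its mean however large the shards are. The theorem uses nothing specific to Gauss-Seidel. It yields guarantees for accelerated, parallel and damped updates, and for block Kaczmarz.

\section{Background}
\label{sec:background}

Fix a positive definite $A\in\R^{n\times n}$ and a block size $1<p<n$, and let $x_*=A^{-1}b$. For $S\subseteq[n]$, let $A_S$ be the principal sub-matrix indexed by $S$, and let $H_S$ be $A_S^{-1}$ padded with zeros to size $n\times n$. The Gauss-Seidel step on $S$ is $x\mapsto x-H_S(Ax-b)$.

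\subsection{Existing rates}

Suppose the blocks are independent draws from a fixed distribution. We call $\mu=\lambda_{\min}(\E[H_S]A)$ the \emph{rate} of the distribution. It is the largest number with $\E[H_S]\succeq\mu A^{-1}$. After $t$ steps \cite{gower15,qu16},
\[
\E\norm{x_t-x_*}_A\le(1-\mu)^{t/2}\norm{x_0-x_*}_A\:,
\]
and for some $x_0$ the left side is at least $(1-\mu)^t\norm{x_0-x_*}_A$ \cite[Proposition 3.3]{tu17}.

In \emph{random coordinate sampling}, $S$ is uniform among the subsets of size $p$. For this distribution we write $\mur$ for the rate, and put
\[
G=\E[H_S]\:,\quad N_S=G^{-1/2}H_SG^{-1/2}\:,\quad
\nu=\lambda_{\max}(\E[N_S^2])\:,\quad \bar\nu=\max_{|S|=p}\lambda_{\max}(N_S)\:.
\]
The accelerated method of Tu et al.\ reaches relative error $\zeta$ in $O(\sqrt{\nu/\mur}\,\log(1/\zeta))$ steps. The same holds for any other distribution with its own $\mu$ and $\nu$ \cite[Theorem 3.5]{tu17}. We use the normalized parameters
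\[
K=\nu p/n\:,\qquad \bar K=\bar\nu p/n\:.
\]
The proof of \cite[Lemma 3.8]{tu17} gives $\nu\ge n/p$ and
\begin{equation}
\label{eq:ginv}
G^{-1}\preceq\frac np\Big(\frac{p-1}{n-1}A+\frac{n-p}{n-1}\diag(A)\Big)\:.
\end{equation}
Since $\lambda_{\max}(N_S)=\lambda_{\max}(A_S^{-1}(G^{-1})_S)$, it follows that
\begin{equation}
\label{eq:kappa}
1\le K\le\bar K\le\kappa_{\mathrm{eff},p}(A):=\max_{|S|=p}\frac{\max_{i\in S}A_{ii}}{\lambda_{\min}(A_S)}\:.
\end{equation}
Thus $K$ is bounded when the $p\times p$ sub-blocks are well conditioned. It can be bounded when they are not, as in Proposition~\ref{prop:converse}.

\subsection{Layouts and local sampling}

Let $k\ge2$ and $1\le r\le k$. An \emph{$r$-layout} is a list of shards $J_1,\dots,J_k\subseteq[n]$ in which every coordinate appears exactly $r$ times. It is \emph{balanced} if all shards have size $rn/k$. In a \emph{random} $r$-layout, the coordinates choose their sets of $r$ shards independently and uniformly.

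\emph{Local sampling} picks $j\in[k]$ uniformly and then a uniform $p$-subset of $J_j$, or all of $J_j$ if $|J_j|<p$. For a random $r$-layout, let $G_r$ be the mean of $H_S$ under local sampling and let $\mu_r=\lambda_{\min}(G_rA)$. These are functions of the layout, which is drawn once. All probabilities in Section~\ref{sec:results} refer to that draw.

\section{Results}
\label{sec:results}

Throughout, $\gamma$ is given by \eqref{eq:gamma}, we take $\eps,\delta\in(0,1/2]$, and $\ell=\log(n/\delta)$. The letters $C$ and $c$ denote positive absolute constants. The proofs are in the appendix.

\subsection{Local sampling vs random coordinate sampling}
\label{sec:results:main}

\begin{theorem}
\label{thm:main}
Let $A$ be any positive definite matrix, and suppose that
\begin{equation}
\label{eq:size}
\frac nk\ge C\,p\,K^5\eps^{-12}\ell^{9}\:.
\end{equation}
Then with probability at least $1-\delta$,
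\[
G_r\succeq(1-\gamma-\eps)\,G\:,\qquad\text{and hence}\qquad\mu_r\ge(1-\gamma-\eps)\,\mur\:.
\]
\end{theorem}

When $\nu=O(n/p)$ and $\eps,\delta$ are fixed, the shards only need to be larger than one block by a polylogarithmic factor. We have not optimized the exponents.

The next theorem describes $\mu_r$ on individual matrices. Let $G_1$ come from a random $1$-layout on $k$ machines, and put
\[
G_{\mathrm{mix}}=(1-\gamma)G+\gamma G_1\:,\qquad\mum=\lambda_{\min}(G_{\mathrm{mix}}A)\:.
\]

\begin{theorem}
\label{thm:mix}
Let $r\ge2$, and suppose that \eqref{eq:size} holds with $\bar K$ in place of $K$. For every $t>0$,
\begin{align*}
\Pr\big(\mu_r<(1-\eps)t\big)&\le2\,\Pr(\mum<t)+\delta\:,\\
\Pr\big(\mum<(1-\eps)t\big)&\le2\,\Pr(\mu_r<t)+\delta\:.
\end{align*}
\end{theorem}

\subsection{Limits of local sampling}
\label{sec:results:limits}

One might hope to beat $1-\gamma$ with a carefully designed layout or with non-uniform sampling. The matrices used in \cite{tu17} rule this out, provided the load is spread evenly. For $r<k$, define the \emph{imbalance} of an $r$-layout as
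\[
\iota=\frac{1}{r(1-r/k)}\sum_{j=1}^k\Big(\frac{|J_j|}{n}-\frac rk\Big)^2\:.
\]
It is zero for a balanced layout and has mean $1/n$ for a random one.

\begin{proposition}
\label{prop:converse}
Let $A=I+\frac\beta n\one\one^\T$ with $\beta>0$. Then $\bar K\le3$ and $\mur\ge\frac{p-1}{n-1}$. Fix any $r$-layout with $r<k$, and any distribution on blocks that have at most $p$ elements and each lie within a shard. Its rate $\mu$ satisfies
\[
(1-\iota)\,\mu\le(1-\gamma)\frac pn+\frac\gamma\beta\:.
\]
\end{proposition}

For balanced layouts this gives $\limsup_{\beta\to\infty}\mu/\mur\le\frac{p}{p-1}(1-\gamma)$, while the shard size required by \eqref{eq:size} stays bounded as $\beta$ grows. For $r=1$ the ratio tends to zero.

Our second example concerns the size of the shards.

\begin{proposition}
\label{prop:size}
Let $n=mN$ with $m\ge p$ and $N\ge2$. Let $A$ be block diagonal with $m$ copies of $I_N+\beta\one\one^\T$, where $\beta\ge1$. Then $\bar K\le10m/p$ and $\mur\ge p^2/(6mn)$. If $k\ge2r^2$ and $n/k\le m\log m/(4r^2)$, then with probability at least $1-e^{-\sqrt m}$,
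\[
\mu_r\le\frac{2}{1+\beta}\:.
\]
\end{proposition}

Here $m\ge Kp/10$. So for fixed $r$, the ratio $\mu_r/\mur$ can be arbitrarily small even when $n/k$ is at least a constant times $Kp\log(Kp)$. In particular, neither $K$ nor $\ell$ can be removed from \eqref{eq:size}.

\subsection{A comparison theorem for positive semi-definite set functions}
\label{sec:results:compare}

Let $M$ assign to each $W\subseteq[n]$ a symmetric matrix of a fixed order at most $n$. For $\pi\in[0,1]^n$, put $\cM(\pi)=\E[M(W)]$, where $W$ contains each $i$ independently with probability $\pi_i$. Given $q\le1/k$ and a random $r$-layout, define
\[
\bar M=\cM(q\one)\:,\qquad M_r=\frac1k\sum_{j=1}^k\cM\Big(\frac{kq}{r}\one_{J_j}\Big)\:.
\]
These are the global and local averages of $M$ over sets of expected size $qn$.

\begin{theorem}
\label{thm:compare}
Let $q\ge1/n$ and $\Lambda\ge1$. Suppose that $\bar M\preceq I$, that $0\preceq M(W)\preceq(\Lambda/q)I$ for all $W$, and that
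\begin{equation}
\label{eq:small}
kq\le c\,\eps^6\Lambda^{-5}\ell^{-9}\:.
\end{equation}
Let $X,X'$ be the matrices $M_r$ and $(1-\gamma)\bar M+\gamma M_1$, in either order. Then for every fixed symmetric matrix $Y$,
\[
\Pr(X\not\succeq Y-\eps I)\le2\,\Pr(X'\not\succeq Y)+\delta\:.
\]
In particular, since $M_1\succeq0$, we have $M_r\succeq(1-\gamma)\bar M-\eps I$ with probability at least $1-\delta$.
\end{theorem}

To prove this, we expand $M_r$ as a polynomial in the shard memberships of the coordinates. The linear term vanishes, because every coordinate has the same number of copies. The terms of degree three and higher are small. The quadratic term need not be small, and it carries the whole cost of locality. We show that its effect on the bottom of the spectrum depends, up to a small error, only on the covariance of the membership vectors. Passing from one copy to $r$ copies multiplies this covariance by $\gamma$.

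\subsection{Specializing to other block methods}
\label{sec:results:other}

\paragraph{Accelerated and parallel Gauss-Seidel.}
Because Theorem~\ref{thm:main} holds in the semi-definite order, it also controls the acceleration parameter.

\begin{corollary}
\label{cor:acc}
Let $\alpha=1-\gamma-\eps>0$, and assume \eqref{eq:size}. With probability at least $1-\delta$, the accelerated method of \cite{tu17}, run with local sampling and the corresponding parameters, reaches expected relative error $\zeta$ in
\[
O\Big(\alpha^{-1}\sqrt{\bar\nu/\mur}\,\log(1/\zeta)\Big)
\]
steps. If instead all $k$ machines draw a local block independently in each round and their matrices $H_S$ are averaged, then $O(\alpha^{-1}\sqrt{\bar\nu/(k\mur)}\,\log(1/\zeta))$ rounds suffice.
\end{corollary}

The bound involves $\bar\nu$ rather than $\nu$. By \eqref{eq:kappa}, this is enough to carry over the explicit guarantee of \cite[Section 3.3]{tu17} in terms of $\kappa_{\mathrm{eff},p}(A)$, at the cost of a factor $1/\alpha$.

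\paragraph{Kaczmarz and damped steps.}
The proof of $G_r\succeq(1-\gamma-\eps)G$ applies to any positive semi-definite matrices $H_S$ of order at most $n$ with $G\succ0$, if we set $K=\max(1,\nu p/n)$. One case is block Kaczmarz for $n$ equations of full column rank, where $H_S$ projects onto the span of the chosen rows. Another is damped Gauss-Seidel, where $H_S$ is formed from $A+\rho\diag(A)$ with $\rho>0$. Applying \eqref{eq:ginv} to that matrix gives $K\le1+1/\rho$. So for damped steps, one shard size works for all positive definite matrices.

\paragraph{Illustrative example.}
Take $A=I+\frac\beta n\one\one^\T$ and three machines. Let $p$ be large, let $n$ be large enough for \eqref{eq:size}, and let $\beta\to\infty$. With one copy of each row, $\mu_1/\mur\to0$. With two copies, $\gamma=1/4$, and Theorem~\ref{thm:main} and Proposition~\ref{prop:converse} show that $\mu_2/\mur$ is close to $3/4$. With three copies the ratio is $1$.

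\section{Related Work}
\label{sec:related}

We discuss first the choice of blocks, and then the probabilistic tools.

The description of the rate through $\E[H_S]$ comes from \cite{gower15,qu16}. Needell and Tropp~\cite{needell14} analyze block Kaczmarz on a single partition. Richt\'arik and Tak\'a\v{c}~\cite{richtarik16} study distributed coordinate descent on disjoint shards, with separable steps in place of block solves. Mendler-D\"unner and Lucchi~\cite{mendler20} quantify the gain from repartitioning at every step, which they propose for shared memory because it is too expensive across a network. Zhu and Ye~\cite{zhu22} show that a small shared pool of data helps distributed ADMM and preconditioned conjugate gradient. Derezi\'nski et al.~\cite{derezinski25} reuse a fixed collection of $\tilde O(n/p)$ random blocks and keep their guarantees for fresh blocks, using a randomized Hadamard transform and regularized projections. Our results concern the untransformed matrix, allow as few as two copies, and identify the constant.

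For scalar U-statistics, the variance caused by partitioning the data is studied by Vogel et al.~\cite{vogel19}. Our comparison is an invariance principle in the spirit of Mossel et al.~\cite{mossel10}. Brailovskaya and van Handel~\cite{bvh24} prove universality for the spectra of independent sums, whereas we need it for a quadratic polynomial. We take from Tropp~\cite{tropp25} the idea of using Stahl's theorem to compare minimum eigenvalues, and from Chernozhukov et al.~\cite{cck13} the use of a bounded function of a soft maximum. Bounding a matrix polynomial by iterating a linear inequality goes back to Haagerup and Pisier~\cite{haagerup93}; see Bandeira et al.~\cite{bandeira25} for a recent treatment.

\section{Conclusion}

On large shards, the worst-case cost of keeping Gauss-Seidel blocks local is a fraction $\gamma\approx1/r$ of the rate, and a layout chosen without looking at the matrix achieves this.

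The main remaining question is how large the shards must be. For fixed $r$ and $\eps$, we show that a ratio $n/(kp)$ of order $K^5\log^9n$ suffices and that order $K\log(Kp)$ can be necessary. The sufficient condition is asymptotic and is not a practical sizing rule. We also do not know whether Corollary~\ref{cor:acc} holds with $\nu$ in place of $\bar\nu$.

\appendix
\renewcommand{\thesection}{A.\arabic{section}}

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{Z}_{L^h}=(\E\norm{Z}^h)^{1/h}$. The constant $C$ may change from line to line. We use three published results.

\paragraph{Matrix Bernstein.}
Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\norm{Z_i}\le a$, and let $v\ge\max(\norm{\sum\E Z_iZ_i^\T},\norm{\sum\E Z_i^\T Z_i})$. Integrating the tail bound in \cite[Theorem 6.1.1]{tropp15} gives, for $h\ge\max(1,\log(d_1+d_2))$,
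\begin{equation}
\label{eq:bernstein}
\Big\lVert\sum_iZ_i\Big\rVert_{L^h}\le C\big(\sqrt{hv}+ha\big)\:.
\end{equation}
By Markov's inequality, $\norm{Z}\le e\norm{Z}_{L^h}$ with probability at least $1-e^{-h}$.

\paragraph{Decoupling \cite{delapena95}.}
Let $u_1,\dots,u_n$ be independent, let $(v_i)$ be an independent copy of $(u_i)$, and let the functions $f_{il}$ take values in a Banach space. For all $t>0$,
\[
\Pr\Big(\Big\lVert\sum_{i\ne l}f_{il}(u_i,u_l)\Big\rVert\ge Ct\Big)\le C\,\Pr\Big(\Big\lVert\sum_{i\ne l}f_{il}(v_i,u_l)\Big\rVert\ge t\Big)\:.
\]

\paragraph{Stahl's theorem \cite{stahl13}.}
For symmetric $P$ and $E$, there is a positive measure $\omega$ on $[-\norm E,\norm E]$ such that $\Tr e^{P+tE}=\int e^{tx}\,d\omega(x)$. The theorem is usually stated for $E\preceq0$, and the general case follows by adding a multiple of $I$.

\section{Proof of the Comparison Theorem (Section~\ref{sec:results:compare})}

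We work under the hypotheses of Theorem~\ref{thm:compare}, with $c$ small enough. Put
\[
s=kq\:,\qquad R=\Lambda/q\:,\qquad\sigma^2=q(1-q)\:.
\]
Then $\Lambda s\ell^2\le c$, $\sigma^2\ge q/2$, $k\le\min(n,R)$, $R\le n^2$, and $e^\ell\ge\max(n,4)$.

\subsection{The expansion}

The function $\cM$ is multilinear. Hence $\cM(q\one+x)=\sum_{T\subseteq[n]}B_T\prod_{i\in T}x_i$ for symmetric matrices $B_T$, with $B_\emptyset=\bar M$.

\begin{lemma}
\label{lem:coef}
(a) We have $\sum_T\sigma^{2|T|}B_T^2\preceq RI$.

(b) Let $T_0,U_1,U_2\subseteq[n]$ be disjoint, and for $a=1,2$ let $\mathcal T_a$ be a family of $d_a$-subsets of $U_a$. The block matrix $[B_{T_0\cup T_1\cup T_2}]_{T_1\in\mathcal T_1,T_2\in\mathcal T_2}$ has norm at most $2^{|T_0|}R\sigma^{-d_1-d_2}$.
\end{lemma}

\begin{proof}
Let $W$ contain each element independently with probability $q$. The functions $\chi_T=\prod_{i\in T}(\one_{i\in W}-q)/\sigma$ are orthonormal, and $M(W)=\sum_T\sigma^{|T|}B_T\chi_T$. So the sum in (a) equals $\E[M(W)^2]\preceq R\bar M\preceq RI$.

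For (b), let $D(W)$ be the mixed partial derivative of $\cM$ in the variables of $T_0$, evaluated at $\one_W$. It is a signed sum of $2^{|T_0|}$ values of $M$, so $\norm{D(W)}\le2^{|T_0|}R$. By disjointness,
\[
\sigma^{d_1+d_2}B_{T_0\cup T_1\cup T_2}=\E[\chi_{T_1}D(W)\chi_{T_2}]\:.
\]
The right side is the matrix of multiplication by $D(W)$, acting on square-integrable vector-valued functions, taken between two orthonormal families. Its norm is at most $\max_W\norm{D(W)}$.
\end{proof}

For a random $r$-layout, define $x_i\in\R^k$ by $x_{ij}=q(\frac kr\one_{i\in J_j}-1)$. These vectors are independent and centered, and
\begin{equation}
\label{eq:x}
\sum_jx_{ij}=0\:,\qquad\sum_j|x_{ij}|\le2s\:,\qquad\norm{x_i}\le s\:,\qquad
\E[x_ix_i^\T]=\gamma\,sq\Big(I-\frac{\one\one^\T}{k}\Big)\:.
\end{equation}
For the last identity, the covariance is invariant under permutations, annihilates $\one$, and has trace $q^2k(k/r-1)=\gamma sq(k-1)$. The first identity removes the linear term from the expansion of $M_r$, leaving
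\begin{equation}
\label{eq:expand}
M_r=\bar M+\sum_{d\ge2}F_d\:,\qquad F_d=\frac1k\sum_{j=1}^k\sum_{|T|=d}B_T\prod_{i\in T}x_{ij}\:.
\end{equation}

\subsection{Terms of degree at least three}

\begin{lemma}
\label{lem:high}
For each $1\le r\le k$, with probability at least $1-e^{-10\ell}$ we have $\norm{\sum_{d\ge3}F_d}\le C\Lambda\ell^{3/2}\sqrt s$.
\end{lemma}

\begin{proof}
Let $d_*=\lceil20\ell\rceil$. Fix $3\le d\le d_*$ and put $h=12d\ell$, so that $hs\le1$.

\emph{Separating the variables.} Split $[n]$ into classes $I_1,\dots,I_d$ by independent uniform labels. A given $d$-set meets every class with probability $d!/d^d\ge e^{-d}$. By convexity, $\norm{F_d}_{L^h}$ is at most $e^d/k$ times the maximum, over all splittings, of the $L^h$ norm of
\begin{equation}
\label{eq:split}
\sum_{i_1\in I_1,\dots,i_d\in I_d}\;\sum_{j_1,\dots,j_d}B_{\{i_1,\dots,i_d\}}\,\one_{j_1=\dots=j_d}\;x_{i_1j_1}\cdots x_{i_dj_d}\:.
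\end{equation}

\emph{Iterating Bernstein's inequality.} For fixed matrices $D_{ij}$, let $D_{\mathrm{row}}$, $D_{\mathrm{col}}$ and $D_{\mathrm{diag}}$ be obtained by placing them side by side, on top of one another, and along a block diagonal. Apply \eqref{eq:bernstein} to $Z_i=\sum_jx_{ij}D_{ij}$. By \eqref{eq:x},
\[
\Big\lVert\sum_{i,j}x_{ij}D_{ij}\Big\rVert_{L^h}\le C\sqrt{hsq}\,\big(\norm{D_{\mathrm{row}}}+\norm{D_{\mathrm{col}}}\big)+Chs\,\norm{D_{\mathrm{diag}}}\:.
\]
We use this on the class $I_1$ in \eqref{eq:split}, conditionally on the other classes. The three resulting matrices are multilinear in the remaining classes, so by Minkowski's inequality we may continue with $I_2,\dots,I_d$. All matrices that occur have at most $n^{2d+1}$ rows and columns, so $h$ is admissible.

We end with $3^d$ deterministic terms. Consider one in which $d_0$, $d_1$ and $d_2$ classes were placed diagonally, vertically and horizontally. Its coefficient is $(Chs)^{d_0}(C\sqrt{hsq})^{d_1+d_2}$. Up to a reordering of rows and columns, its matrix is the Kronecker product of the corresponding arrangements of $B_{\{i_1,\dots,i_d\}}$ and of $\one_{j_1=\dots=j_d}$. The second factor has exactly $k$ nonzero entries, all equal to one. There are two cases.
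\begin{itemize}
\item If $d_1=d$ or $d_2=d$, the second factor is a vector of norm $\sqrt k\le\sqrt R$. The first factor has norm at most $\sqrt R\sigma^{-d}$ by Lemma~\ref{lem:coef}(a).
\item Otherwise the $k$ ones lie in distinct rows and distinct columns, so the second factor has norm one. The first factor is block diagonal, and Lemma~\ref{lem:coef}(b) applies to each diagonal block.
\end{itemize}
In both cases the product has norm at most $2^{d_0}R\sigma^{-d_1-d_2}$. Since $q\le2\sigma^2$, $hs\le\sqrt{hs}$ and $R/k=\Lambda/s$, we obtain
\[
\norm{F_d}_{L^h}\le\frac\Lambda s\,(Cd\ell s)^{d/2}\:.
\]
For $d\le d_*$, each of these bounds is at most half the previous one, because $s\ell^2\le c$. By Markov's inequality, $\sum_{d=3}^{d_*}\norm{F_d}\le C\Lambda\ell^{3/2}\sqrt s$ except with probability $2e^{-36\ell}$.

\emph{Large degrees.} For fixed $j$, the variables $x_{ij}$ are independent and centered, with variance at most $2s\sigma^2$. Convexity in the average over $j$, orthogonality and Lemma~\ref{lem:coef}(a) give
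\[
\E\Big\lVert\sum_{d>d_*}F_d\Big\rVert_F^2\le(2s)^{d_*+1}nR\le2s\,e^{-d_*}n^3\:.
\]
So this sum has norm at most $\sqrt s$, except with probability $2e^{-17\ell}$.
\end{proof}

\subsection{The quadratic term}

Write $B_{il}=B_{\{i,l\}}$ for $i\ne l$, and $B_{ii}=0$. For $u_1,\dots,u_n,w\in\R^k$, define
\[
Q(u)=q^2\sum_{i<l}\ip{u_i}{u_l}B_{il}\:,\qquad\Delta_i(w)=q^2\sum_{l\ne i}\ip{w}{u_l}B_{il}\:.
\]
The linear map $\Delta_i$ does not depend on $u_i$. Replacing $u_i$ by $w$ changes $Q(u)$ by $\Delta_i(w-u_i)$.

Call a distribution on $\R^k$ \emph{admissible} if it is centered, has covariance at most $I$, and is supported in the ball of radius $\sqrt k$.

\begin{lemma}
\label{lem:incr}
Let $(u_i)$ and $(v_i)$ be independent arrays, each drawn iid from an admissible distribution. Put $L=C\sqrt{\Lambda s\ell}$ and $V=C\Lambda^2\ell$. With probability at least $1-e^{-10\ell}$, both for $w=u$ and for $w=v$,
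\[
\max_i\norm{\Delta_i(w_i)}\le L\:,\qquad\Big\lVert\sum_i\Delta_i(w_i)^2\Big\rVert\le V\:.
\]
\end{lemma}

\begin{proof}
We apply \eqref{eq:bernstein} $O(n)$ times, to matrices with at most $n^3$ rows and columns, and decoupling once. Taking $h$ to be a large constant times $\ell$ makes the total failure probability at most $e^{-10\ell}$.

Let $\mathbf B=[B_{il}]_{i,l}$ be the full block matrix. Lemma~\ref{lem:coef} gives
\begin{equation}
\label{eq:Bbounds}
q^4k\Big\lVert\sum_{i,l}B_{il}^2\Big\rVert\le8\Lambda s\:,\qquad q^2k\norm{B_{il}}\le4\Lambda s\:,\qquad q^2\norm{\mathbf B}\le8\Lambda\:.
\end{equation}
The first bound follows from (a), and the second from (b) with $T_0=\{i,l\}$. For the third, $\mathbf B$ is four times the mean of its restriction to $U\times U^c$, where $U$ is a uniformly random subset of $[n]$. By (b), each restriction has norm at most $R/\sigma^2$.

Conditionally on $w_i$, the matrix $\Delta_i(w_i)$ is an independent centered sum with parameters $v=8\Lambda s$ and $a=4\Lambda s$ in \eqref{eq:bernstein}. This proves the first claim, since $\Lambda s\ell\le1$.

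Next let $\mathbf B_l$ be the $l$-th block column of $\mathbf B$, and put $Z_l=q^2u_l\otimes\mathbf B_l$ and $Z=\sum_lZ_l$. The blocks of $Z$ are the matrices $\Delta_i(e_j)$. Since $v_i$ has covariance at most $I$,
\[
\sum_i\E[\Delta_i(v_i)^2\mid u]\preceq\sum_{i,j}\Delta_i(e_j)^2=Z^\T Z\:.
\]
By \eqref{eq:Bbounds}, we have $\norm{\sum_l\E Z_lZ_l^\T}\le64\Lambda^2$, and $\sum_lZ_l^\T Z_l\preceq8\Lambda sI$ surely. Bernstein's inequality gives $\norm Z\le C(\Lambda\sqrt\ell+\ell\sqrt{\Lambda s})\le C\Lambda\sqrt\ell$.

Now condition on $u$. The matrices $\Delta_i(v_i)^2\one_{\norm{\Delta_i(v_i)}\le L}$ are independent, positive semi-definite and bounded by $L^2$. Their means sum to at most $Z^\T Z$, so their variances sum to at most $L^2Z^\T Z$. Bernstein's inequality bounds the norm of their sum by $C(\norm Z^2+L^2\ell)\le C\Lambda^2\ell$. Together with the first claim, this proves the second claim for $w=v$.

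Finally,
\[
\Big\lVert\sum_i\Delta_i(w_i)^2\Big\rVert^{1/2}=\Big\lVert q^2\sum_{i\ne l}\ip{w_i}{u_l}\,e_i\otimes B_{il}\Big\rVert\:.
\]
Decoupling therefore reduces the case $w=u$ to the case just proved, with $v$ an independent copy of $u$.
\end{proof}

We measure the bottom of the spectrum with the bounded function
\[
\varphi(P)=\frac{\Tr e^P}{1+\Tr e^P}\:.
\]

\begin{lemma}
\label{lem:taylor}
Let $\mathrm{Rem}(P,E)$ be $\varphi(P+E)$ minus its second order Taylor polynomial at $P$. Then $|\mathrm{Rem}(P,E)|\le3\norm E^3$. If $\norm E\le1$, then also
\[
|\mathrm{Rem}(P,E)|\le17\,\norm E\,\frac{\Tr(E^2e^P)}{1+\Tr e^P}\:.
\]
\end{lemma}

\begin{proof}
Let $g(t)=\Tr e^{P+tE}$. Stahl's theorem gives $|g'|\le\norm Eg$, $(g')^2\le gg''$, $g''\le\norm E^2g$ and $|g'''|\le\norm Eg''$. Hence
\[
\Big|\Big(\frac g{1+g}\Big)'''\Big|=\Big|\frac{g'''}{(1+g)^2}-\frac{6g'g''}{(1+g)^3}+\frac{6(g')^3}{(1+g)^4}\Big|\le13\,\norm E\,\frac{g''}{1+g}\:.
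\]
The first claim follows from Taylor's theorem. If $\norm E\le1$ and $t\in[0,1]$, Stahl's theorem also gives $g''(t)\le e\,g''(0)$ and $g(t)\ge g(0)/e$. In an eigenbasis of $P$ with eigenvalues $\lambda_a$, convexity of the exponential gives
\[
g''(0)=\sum_{a,b}E_{ab}^2\int_0^1e^{\tau\lambda_a+(1-\tau)\lambda_b}\,d\tau\le\Tr(E^2e^P)\:.
\]
The second claim follows, since $13e^2/6\le17$.
\end{proof}

\begin{lemma}
\label{lem:swap}
Let $\mathcal L_0,\mathcal L_1$ be admissible distributions with equal covariances, let $P_0$ be a fixed symmetric matrix, and let $\theta=16\ell/\eps$. For $t\in[0,1]$ put $\Phi(t)=\E\,\varphi(P_0-\theta Q(u))$, where the $u_i$ are iid from $(1-t)\mathcal L_0+t\mathcal L_1$. Then $\Phi(1)\le2\Phi(0)+2e^{-3\ell}$.
\end{lemma}

\begin{proof}
Fix $t$ and write $P=P_0-\theta Q(u)$. For $a=0,1$, draw $(v^a_i)$ iid from $\mathcal L_a$ independently of $u$, and put $E_i^a=-\theta\Delta_i(v_i^a-u_i)$. Differentiating the product measure gives
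\[
\Phi'(t)=\sum_i\E\big[\varphi(P+E_i^1)-\varphi(P+E_i^0)\big]=\sum_i\E\big[\mathrm{Rem}(P,E_i^1)-\mathrm{Rem}(P,E_i^0)\big]\:.
\]
The second equality holds because, given $u$, the Taylor polynomial has degree at most two in $v_i^a$, and the first two moments agree.

The mixture distribution is admissible, so Lemma~\ref{lem:incr} applies to $u$ and $v^a$. On its event, $\norm{E_i^a}\le2\theta L\le1$ and $\sum_i(E_i^a)^2\preceq4\theta^2VI$. All remainders are taken at the same point $P$, so Lemma~\ref{lem:taylor} and \eqref{eq:small} give
\[
\sum_i|\mathrm{Rem}(P,E_i^a)|\le C\theta^3LV\varphi(P)\le C\big(s\,\eps^{-6}\Lambda^5\ell^9\big)^{1/2}\varphi(P)\le\tfrac14\varphi(P)\:.
\]
Off this event, \eqref{eq:Bbounds} still gives $\norm{E_i^a}\le8\theta n\Lambda s\le n$, so the sum is at most $3n^4$. Therefore
\[
\Phi'(t)\le\tfrac12\Phi(t)+6n^4e^{-10\ell}\le\tfrac12\Phi(t)+e^{-3\ell}\:,
\]
and Gr\"onwall's inequality finishes the proof.
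\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}

In \eqref{eq:expand} we have $F_2=Q(u)$ with $u_i=x_i/(q\sqrt k)$. The quadratic term of $(1-\gamma)\bar M+\gamma M_1$ is likewise $Q(u)$ with $u_i=\sqrt\gamma\,x_i/(q\sqrt k)$, where now $x_i$ comes from a random $1$-layout. Formula \eqref{eq:gamma} equals one at $r=1$. So by \eqref{eq:x}, both distributions of $u_i$ are admissible and have covariance $\gamma(I-\one\one^\T/k)$.

Let $\mathcal L_1$ be the distribution belonging to $X$, and $\mathcal L_0$ the one belonging to $X'$. By Lemma~\ref{lem:high} and \eqref{eq:small}, each of $X$ and $X'$ is within $\eps/4$ of its own $\bar M+Q(u)$, except with probability $e^{-10\ell}$. Apply Lemma~\ref{lem:swap} with $P_0=-\theta(\bar M-Y+\frac\eps2I)$, and write $P=P_0-\theta Q(u)$.

If $X'\succeq Y$ and the approximation holds, then $P\preceq-4\ell I$, so $\varphi(P)\le ne^{-4\ell}$. Hence
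\[
\Phi(0)\le\Pr(X'\not\succeq Y)+2e^{-3\ell}\:.
\]
If $X\not\succeq Y-\eps I$ and the approximation holds, then $\lambda_{\max}(P)\ge4\ell$, so $\varphi(P)\ge1-e^{-4\ell}$. Hence
\[
\Pr(X\not\succeq Y-\eps I)\le\Phi(1)+e^{-3\ell}\le2\,\Pr(X'\not\succeq Y)+7e^{-3\ell}\:.
\]
Finally, $7e^{-3\ell}\le\delta$. The last assertion of the theorem is the case $X=M_r$, $Y=(1-\gamma)\bar M$. \qed

\section{Proofs for Local Sampling (Sections~\ref{sec:results:main} and~\ref{sec:results:other})}

We first pass from blocks of fixed size to independent sampling. Put
\[
\eta=\eps/5\:,\qquad q=\frac{16p\log(e/\eta)}{n}\:.
\]
By the Chernoff bound, a binomial variable with mean at least $qn/2$ is at least $p$ with probability at least $1-\eta$.

Given matrices $0\preceq\tilde N_S\preceq N_S$, define $M(W)$ as the average of $\tilde N_S$ over the $p$-subsets of $W$, and as zero if $|W|<p$. Let $W$ keep each element of a set $J$ independently with probability $\tau$. Conditionally on $|W|\ge p$, a uniform $p$-subset of $W$ is a uniform $p$-subset of $J$. Therefore
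\begin{equation}
\label{eq:poisson}
\cM(\tau\one_J)=\Pr(|W|\ge p)\cdot M(J)\:.
\end{equation}
In particular, $\bar M\preceq I$ and $M_r\preceq G^{-1/2}G_rG^{-1/2}$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R=Kn/(p\eta)\ge\nu/\eta$, and obtain $\tilde N_S$ by lowering to $R$ every eigenvalue of $N_S$ that exceeds $R$. Since $\min(x,R)\ge x-x^2/R$ for $x\ge0$, we have $\E[\tilde N_S]\succeq(1-\eta)I$. By \eqref{eq:poisson}, $\bar M\succeq(1-2\eta)I$.

We apply Theorem~\ref{thm:compare} with accuracy $\eta$ and $\Lambda=qR=16K\log(e/\eta)/\eta$. Condition \eqref{eq:small} becomes
\[
n/k\ge CpK^5\eta^{-11}\log^6(e/\eta)\,\ell^9\:,
\]
which follows from \eqref{eq:size}. So with probability at least $1-\delta$,
\[
G^{-1/2}G_rG^{-1/2}\succeq M_r\succeq(1-\gamma)\bar M-\eta I\succeq(1-\gamma-3\eta)I\:.
\]
As $3\eta\le\eps$, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}

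Take $\tilde N_S=N_S$ and $\Lambda=q\bar\nu$. As above, Theorem~\ref{thm:compare} applies with accuracy $\eta$ and with $\delta/4$ in place of $\delta$. Let $(\mu,\mu')$ be $\mu_r$ and $\mum$ in either order. Let $(X,X')$ be the corresponding matrices in Theorem~\ref{thm:compare}, and let $(\Gamma,\Gamma')$ be the corresponding matrices among $G^{-1/2}G_rG^{-1/2}$ and $G^{-1/2}G_{\mathrm{mix}}G^{-1/2}$. Put
\[
Y=(1-\eta)\,t\,G^{-1/2}A^{-1}G^{-1/2}\:.
\]

Except with probability $ke^{-n/(8k)}\le\delta/8$, every shard in the layout defining $X'$ has at least half its expected size. Then \eqref{eq:poisson} gives $X'\succeq(1-\eta)\Gamma'$, so $\mu'\ge t$ implies $X'\succeq Y$. Thus $\Pr(X'\not\succeq Y)\le\Pr(\mu'<t)+\delta/8$.

Next, $\Gamma\succeq I/4$ except with probability $\delta/4$. For the mixture this holds surely, since $\gamma\le1/2$. For $G_r$ it follows from Theorem~\ref{thm:main} with accuracy $1/4$. If in addition $X\succeq Y-\eta I$, then
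\[
(1+4\eta)\Gamma\succeq X+\eta I\succeq Y\:,
\]
and so $\mu\ge(1-5\eta)t=(1-\eps)t$. Theorem~\ref{thm:compare} now yields
\[
\Pr(\mu<(1-\eps)t)\le2\big(\Pr(\mu'<t)+\delta/8\big)+\delta/4+\delta/4\:,
\]
which implies the claim. \qed

\subsection{Proof of Corollary~\ref{cor:acc}}

On the event of Theorem~\ref{thm:main} we have $\mu_r\ge\alpha\mur$. Since $H_S$ increases with $S$, every local block satisfies $H_S\preceq\bar\nu G\preceq(\bar\nu/\alpha)G_r$. Hence $H_SG_r^{-1}H_S\preceq(\bar\nu/\alpha)H_S$, and the acceleration parameter of local sampling is at most $\bar\nu/\alpha$. The first claim follows from \cite[Theorem 3.5]{tu17}.

For the second, let $H=\frac1k\sum_jH_{S_j}$. Then $\E[H]=G_r$ and $0\preceq H\preceq A^{-1}$, so $HAH\preceq H$. These facts give the smoothness and descent hypotheses of \cite[Theorem 3.4]{tu17}. By independence,
\[
\E[HG_r^{-1}H]\preceq G_r+\frac1{k^2}\sum_j\E[H_{S_j}G_r^{-1}H_{S_j}]\preceq\Big(1+\frac{\bar\nu}{\alpha k}\Big)G_r\preceq\frac{2\bar\nu}{\alpha k}\,G_r\:,
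\]
where we used $k\le n/p\le\bar\nu$. That theorem shows that the Lyapunov function contracts in expectation at rate at least $\alpha\sqrt{k\mur/(2\bar\nu)}$. This function is at least half the squared $A$-norm error, and initially at most $\norm{x_0-x_*}_A^2$. \qed

\section{Proofs for the Limits of Local Sampling (Section~\ref{sec:results:limits})}

\subsection{Proof of Proposition~\ref{prop:converse}}

The formula in \cite[Proposition 3.2]{tu17} expresses $\mur$ as a convex combination of $\frac pn$ and $\frac{p-1}{n-1}$, which gives the lower bound on $\mur$. By symmetry, $G$ has one eigenvalue $g_\perp$ on $\one^\perp$ and one eigenvalue $g_1$ on $\one$. We have $g_\perp\ge\mur$, because $A$ is the identity on $\one^\perp$. The number $\one^\T H_S\one$ is the same for all $p$-sets, so it equals $ng_1$. Since $H_S\preceq I$,
\[
\lambda_{\max}(N_S)=\lambda_{\max}\big(H_S^{1/2}G^{-1}H_S^{1/2}\big)\le\frac1{g_\perp}+\frac{\one^\T H_S\one}{ng_1}\le\frac{n-1}{p-1}+1\le\frac{3n}{p}\:.
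\]

To bound $\mu$ we use a random test vector. Let $\xi\in\R^k$ be centered Gaussian with covariance $I-\one\one^\T/k$. Put $y_i=\sum_{j:\,i\in J_j}\xi_j$ and $a=r(1-r/k)$. Then $\E y_i^2=a$, and $\frac1n\sum_iy_i$ has second moment $a\iota$. As $A^{-1}\succeq I-\one\one^\T/n$,
\[
\E[y^\T A^{-1}y]\ge na(1-\iota)\:.
\]
Now let $S\subseteq J_j$ with $|S|\le p$. By the matrix inversion lemma,
\[
y^\T H_Sy=\min_{z\in\R}\Big\{\sum_{i\in S}(y_i-z)^2+\frac n\beta z^2\Big\}\:.
\]
Choose $z=r\gamma\,\xi_j$. For $i\in J_j$ we have $\E[y_i\xi_j]=1-r/k$, and so $\E[y_iz]=\E[z^2]=\gamma a$. It follows that
\[
\E[y^\T H_Sy]\le a\big(p(1-\gamma)+n\gamma/\beta\big)\:.
\]
Average over the block distribution, and use that the mean of $H_S$ is at least $\mu A^{-1}$. Dividing by $na$ gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:size}}

Call the $m$ diagonal blocks clusters, and write $q=p/n$, so that $Nq\le1$. The matrices $H_S$ and $G$ are block diagonal over the clusters, so we may work in one cluster. Let $t$ be the number of its coordinates that lie in $S$. On the cluster, $H_S\preceq I$ and $\one^\T H_S\one=t/(1+\beta t)$. Moreover $H_S$ dominates the projector onto the zero-sum vectors supported on these $t$ coordinates.

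The eigenvalues of $G$ on $\one^\perp$ and on $\one$ therefore satisfy
\begin{align*}
g_\perp&\ge\frac{\E(t-1)_+}{N-1}\ge\frac{\E\binom t2-\E\binom t3}{N-1}\ge\frac{Nq^2}{6}\:,\\
g_1&\ge\frac{\Pr(t\ge1)}{N(1+\beta)}\ge\frac{\E t-\E\binom t2}{N(1+\beta)}\ge\frac{q}{2(1+\beta)}\:.
\end{align*}
Here we used $\frac12\binom N2q^2\le\E\binom t2\le\binom N2q^2$ and $\E\binom t3\le\frac13\E\binom t2$. Consequently $\mur=\min(g_\perp,(1+\beta N)g_1)\ge Nq^2/6$, and
\[
\bar\nu\le\frac1{g_\perp}+\frac{1}{\beta Ng_1}\le\frac{6}{Nq^2}+\frac4{Nq}\le\frac{10}{Nq^2}\:.
\]
Since $Nq^2=p^2/(mn)$, these are the stated bounds on $\mur$ and $\bar K$.

Call a coordinate isolated if it shares no shard with any other member of its cluster. Given its shards, each other member meets one of them with probability at most $r^2/k\le1/2$, independently. So the first coordinate of a cluster is isolated with probability at least $e^{-2r^2N/k}\ge m^{-1/2}$. The clusters are independent, so some coordinate $i$ is isolated with probability at least $1-e^{-\sqrt m}$.

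For such an $i$, every local block has $e_i^\T H_Se_i\le1/(1+\beta)$, whereas $e_i^\T A^{-1}e_i\ge1-1/N\ge1/2$. Testing $G_r\succeq\mu_rA^{-1}$ on $e_i$ gives $\mu_r\le2/(1+\beta)$. \qed

\end{document}
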